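# Discrete-Time LQ Non-zero-Sum Games with Smoothed Random Coefficients: Sampled Open-Loop Nash Equilibria and a Riccati Equation for Cauchy Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-symmetric Riccati equation of a linear quadratic (LQ) difference game with random coefficients involves conditional expectations and the inverse of a matrix $\Upsilon$ that may be nearly singular. We ask what happens when the game is solved on a sampled scenario tree, so that the expectations become sample averages. We treat homogeneous convex games with bounded path-dependent coefficients and a moment condition on the noise. The input matrices contain an independent perturbation with a Lipschitz density, and either the state is scalar or each player has at least two inputs. Nothing is assumed about $\Upsilon$. For almost every initial input matrix, the sampled equilibria converge in law as the branching numbers grow, at any relative rates. The limit is a feedback driven by Cauchy random matrices, whose laws solve a backward recursion. These laws are all point masses exactly when the Riccati equation has an integrable solution. Otherwise, if the uncontrolled dynamics are invertible, the limiting first move from a generic initial state is atomless and has no mean.

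## 1. Introduction

LQ non-zero-sum games go back to Starr and Ho [2]. Their open-loop Nash equilibria are described by non-symmetric Riccati equations; see [3] for deterministic games and [4] for stochastic differential games. In discrete time, Wu, Li and Meng [1] allowed all coefficients to be random. Their equation contains the three moments
$$\mathbb E[T_{k+1}\omega_k^j\mid\mathcal F_{k-1}],\qquad j=0,1,2,$$
and their feedback formula needs a bounded inverse of a matrix $\Upsilon$ built from them. Convexity of the costs alone does not provide one (Example 4.4).

These moments are rarely explicit, and the standard remedy is to sample a scenario tree. The closest convergence theory known to us is that of Chen, Shapiro and Sun [5] for two-stage equilibrium problems. Their Theorem 2.4 gives consistency when, among other conditions, the second-stage response has an integrable majorant and the sampled solutions stay in a compact set. Regularized two-stage games are treated in [6], and the bias and variance of nested sample averages in [7]. These results do not describe an integrand with non-integrable poles.

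An average of independent values of a function with a simple pole is asymptotically Cauchy, by the classical theory of stable laws [8]. Cauchy laws and their complex parameters also appear in scalar resolvent recursions on trees [9, 10], and Aizenman and Warzel [11] derived them from the Herglotz property. The recursion of [1] is matrix-valued and has no such property. Moreover, the heavy-tailed output of each stage is fed into the next matrix inversion.

**This paper finds the limit of the sampled equilibria without any invertibility or monotonicity hypothesis on the equilibrium equations.** Under Assumptions 2.1–2.3, and for almost every initial input matrix, the contributions are these.

- The sampled equilibria converge in law for every horizon. The limit is given by an extension of the Riccati equation from matrices to Cauchy laws on matrices (Theorem 4.2).
- The extension reduces to the equation of [1] exactly when that equation has an integrable solution. Otherwise, for invertible uncontrolled dynamics, sampling noise created at any stage survives to time zero (Theorem 4.3).
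- Any two non-proportional positive definite terminal weights can produce the second case. In a scalar example, the new recursion is the Riccati equation run in the complex numbers.

Our estimates borrow three ideas from random Schrödinger operators: the bounds of Wegner [12] and Minami [13] on one and two small eigenvalues, and the fractional moments of Aizenman and Molchanov [14]. The non-symmetric versions needed here are proved below.

Section 2 states the problem. Section 3 studies one step of the Riccati map, Section 4 proves the limit theorems, and Section 5 concludes.

## 2. Problem Statement

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $(X;Y)$ for vertical stacking. Let $N\ge2$. The state $x_k\in\mathbb R^n$ satisfies $x_0=\xi$ and
$$x_{k+1}=A_kx_k+B_ku_k+C_kv_k+(D_kx_k+E_ku_k+F_kv_k)\omega_k,\qquad 0\le k<N.$$
The players choose $u_k\in\mathbb R^m$ and $v_k\in\mathbb R^l$ to minimize, respectively,
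$$\mathcal J_1=\tfrac12\mathbb E\Big[\langle G_Nx_N,x_N\rangle+\sum_{k<N}\big(\langle Q_kx_k,x_k\rangle+2\langle L_kx_k,u_k\rangle+\langle R_ku_k,u_k\rangle\big)\Big],$$
$$\mathcal J_2=\tfrac12\mathbb E\Big[\langle H_Nx_N,x_N\rangle+\sum_{k<N}\big(\langle P_kx_k,x_k\rangle+2\langle M_kx_k,v_k\rangle+\langle S_kv_k,v_k\rangle\big)\Big].$$
This is the game of [1] without inhomogeneous terms. We treat two models together.

- **Model I:** $d=2n$, $\mathcal E_\omega=(I_n,\omega I_n)$, $\mathbf A=(A;D)$, $\mathbf B=(B;E)$, $\mathbf C=(C;F)$.
- **Model II** ($D=E=F=0$): $d=n$, $\mathcal E_\omega=I_n$, $\mathbf A=A$, $\mathbf B=B$, $\mathbf C=C$.

Put $r=m+l$ and $\pi_k=(u_k;v_k)$, and call $\beta_k=(\mathbf B_k,\mathbf C_k)\in\mathbb R^{d\times r}$ the input matrix. Then $x_{k+1}=\mathcal E_{\omega_k}(\mathbf A_kx_k+\beta_k\pi_k)$. Write $h_k=(\omega_0,\dots,\omega_{k-1})$, and $h\omega$ for the history $h$ followed by $\omega$.

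**Assumption 2.1.** The law of $\omega_k$ given $h_k=h$ is a Borel kernel $\mathsf P_k(h,d\omega)$ with $\sup_h\int\omega^{2n}\mathsf P_k(h,d\omega)<\infty$. All coefficients with index $k\le N$, other than $\beta_k$, are bounded Borel functions of $h_k$.

**Assumption 2.2.** The weights $G_N,H_N,Q_k,P_k,R_k,S_k$ are symmetric, and for some $\delta>0$,
$$G_N,H_N\succeq0,\quad R_k,S_k\succeq\delta I,\quad Q_k\succeq L_k^\top R_k^{-1}L_k,\quad P_k\succeq M_k^\top S_k^{-1}M_k.$$

**Assumption 2.3.** (a) The matrix $\beta_0$ is deterministic. For $k\ge1$, $\beta_k=\bar\beta_k(h_k)+\zeta_k$ with $\bar\beta_k$ bounded and Borel. The $\zeta_k$ are independent of each other and of the noise, and have compactly supported Lipschitz densities on $\mathbb R^{d\times r}$.

(b) Either $n=1$ or $\min(m,l)\ge2$.

At time $k$ the players know $\mathcal F_{k-1}=\sigma(h_k,\zeta_1,\dots,\zeta_k)$. Assumption 2.2 is the convexity condition of [1]. Assumption 2.3 is additional, and it enlarges the filtration used there. The perturbations $\zeta_k$ may be arbitrarily small.

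For $T=(T^1;T^2)\in\mathbb R^{2n\times n}$ set
$$\mathcal M_\omega T=(\mathcal E_\omega^\top T^1\mathcal E_\omega;\ \mathcal E_\omega^\top T^2\mathcal E_\omega).$$
In Model I its blocks are $T^i$, $\omega T^i$ and $\omega^2T^i$. The map $\mathcal M_\omega$ is injective, with norm at most $1+\omega^2$. Let $\mathcal Z\subset\mathbb R^{2d\times d}$ be the span of the ranges of all $\mathcal M_\omega$.

Fix a stage and a history. For $Z=(Z^1;Z^2)\in\mathcal Z$, use the matrices $H^0,U,V$ of the Appendix to define
$$\mathbb H=H^0+UZV=\begin{pmatrix}\Delta&\mathcal L\\ \Gamma&\Upsilon\end{pmatrix},\qquad
\Upsilon=\begin{pmatrix}R+\mathbf B^\top Z^1\mathbf B&\mathbf B^\top Z^1\mathbf C\\ \mathbf C^\top Z^2\mathbf B&S+\mathbf C^\top Z^2\mathbf C\end{pmatrix}.\tag{2.1}$$
The gain and the Riccati map are the following functions of $(\beta,Z)$:
$$\Pi=-\Upsilon^{-1}\Gamma,\qquad \mathcal R=\Delta-\mathcal L\Upsilon^{-1}\Gamma=\mathcal P/\mathcal D.$$
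Here $\mathcal D=\det\Upsilon$ and $\mathcal P=\mathcal D\Delta-\mathcal L\,\mathrm{adj}(\Upsilon)\Gamma$ are polynomials. Since $\mathcal D(0,Z)=\det R\det S$,
$$\text{for every }Z,\quad \mathcal D(\beta,Z)\ne0\ \text{ for almost every }\beta.\tag{2.2}$$
With $G=(G_N;H_N)$, the Riccati equation of [1] reads
$$T_N=G,\qquad Z_k=\mathbb E[\mathcal M_{\omega_k}T_{k+1}\mid\mathcal F_{k-1}],\qquad T_k=\mathcal R_k(\beta_k,Z_k).\tag{2.3}$$
We say that (2.3) *has an integrable solution* if $\mathcal M_{\omega_k}T_{k+1}$ is integrable successively for $k=N-1,\dots,0$. At each such step $Z_k$ is a function of $h_k$, so (2.2) defines $T_k$ almost surely for $k\ge1$.

Now fix branching numbers $\mathbf b=(b_0,\dots,b_{N-1})$. A node at level $k$ with history $h$ receives $b_k$ children. Each child independently draws $\omega\sim\mathsf P_k(h,\cdot)$ and, unless it is a leaf, a fresh copy of $\zeta_{k+1}$. In the *sampled game*, children are equally likely and each player chooses a control at every non-terminal node.

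**Problem 2.1.** Find the limit of the open-loop Nash equilibria of the sampled game as $\mathbf b\to\infty$, meaning $\min_kb_k\to\infty$.

Set $\hat T_N=G$ at the leaves. At a node of level $k$, with children indexed by $j$, set
$$\hat Z_k=\frac1{b_k}\sum_{j=1}^{b_k}\mathcal M_{\omega^j}\hat T_{k+1}^j,\qquad \hat T_k=\mathcal R_k(\beta_k,\hat Z_k).\tag{2.4}$$
Given the history $h$ of the node, $\hat Z_k=\hat Z_k(h)$ is independent of its input matrix.

**Lemma 2.2.** Under Assumptions 2.1–2.3, for almost every $\beta_0$ and every $\mathbf b$, the sampled game almost surely has a unique open-loop Nash equilibrium. It is $\hat\pi_k=\Pi_k(\beta_k,\hat Z_k)\hat x_k$.

*Proof.* By (2.2) and Fubini's theorem, every $\Upsilon$ in (2.4) is almost surely invertible. Each cost is convex in that player's finitely many variables, so the equilibria are the stationary points.

Differentiation, as in [1, Theorem 4.1], gives adjoint vectors $Y=(y_1;y_2)$ with $Y_N=Gx_N$ and the conditions
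$$(Y_k;0)=H^0(x_k;\pi_k)+U\,\frac1{b_k}\sum_j\big(\mathcal E_{\omega^j}^\top y^j_{1,k+1};\ \mathcal E_{\omega^j}^\top y^j_{2,k+1}\big).$$
If $Y=\hat Tx$ at the children, this says $(Y_k;0)=\mathbb H(\beta_k,\hat Z_k)(x_k;\pi_k)$. Equivalently, $\pi_k=\Pi_kx_k$ and $Y_k=\hat T_kx_k$. Backward induction gives both existence and uniqueness. ∎

## 3. Tail Estimates for the Non-Symmetric Riccati Map

Let Assumptions 2.1–2.3 hold. Fix a stage $k\ge1$, a history and $Z\in\mathcal Z$, and put $\mu=1+|Z|$. Expectations are over $\beta$, whose Lipschitz density $\varrho$ is supported in a fixed ball $|\beta|<K_0$. Gradients are in $\beta$.

Positive constants $c,K,a$ may change from line to line. They do not depend on the history or on $Z$. Let $s_1\le\dots\le s_r$ be the singular values of $\Upsilon$.

The first lemma shows that the structure of the game makes the singularities of $\Upsilon$ non-degenerate for every $Z$.

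**Lemma 3.1.** For $|\beta|\le K_0$, $1\le|p|\le2$ and $|q|=1$,
$$|\Upsilon p|+|\Upsilon^\top q|+|\nabla(q^\top\Upsilon p)|\ge c\mu^{-a}.\tag{3.1}$$
If also $s_2\ge\eta/2$ with $0<\eta\le1$, then
$$|\mathcal D|+|\nabla\mathcal D|\ge c(\eta/\mu)^a.\tag{3.2}$$

*Proof.* Split $p=(p_1;p_2)$ and $q=(q_1;q_2)$ by player. Put
$$X=\mathbf Bp_1+\mathbf Cp_2,\qquad W=Z^{1\top}\mathbf Bq_1+Z^{2\top}\mathbf Cq_2.$$
Suppose the left side of (3.1) vanishes. Then
$$\mathbf B^\top Z^1X=-Rp_1,\quad \mathbf B^\top W=-Rq_1,\quad \mathbf C^\top W=-Sq_2,\quad Z^1Xq_1^\top+Wp_1^\top=0,$$
where the last expression is the gradient in $\mathbf B$. Multiplying it by $\mathbf B^\top$ gives $p_1q_1^\top+q_1p_1^\top=0$.

If $p_1\ne0$, this forces $q_1=0$, then $W=0$, then $q_2=0$, contrary to $|q|=1$. So $p_1=0$. By symmetry $p_2=0$, a contradiction.

The reciprocal of the left side of (3.1) is therefore a continuous semialgebraic function of $(Z,\beta,p,q,R,S)$. Its domain is a closed semialgebraic set on which only $Z$ is unbounded. Every continuous semialgebraic function on a closed semialgebraic set has polynomial growth [15, Proposition 2.6.2]. This proves (3.1).

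Next let $p^j,q^j$ be the right and left singular vectors of $\Upsilon$, held fixed when differentiating. Jacobi's formula gives
$$\nabla\mathcal D=\pm\sum_j\Big(\prod_{i\ne j}s_i\Big)\nabla(q^{j\top}\Upsilon p^j).$$
By (3.1),
$$|\nabla\mathcal D|\ge s_2\cdots s_r\,(c\mu^{-a}-2s_1-K\mu s_1/s_2).$$
This proves (3.2) when $s_1\le c'\eta\mu^{-a-1}$ for a small $c'$. Otherwise use $|\mathcal D|\ge s_1(\eta/2)^{r-1}$. ∎

In particular, $\Sigma(Z)=\{|\beta|<K_0:\operatorname{rank}\Upsilon=r-1\}$ is a smooth hypersurface, possibly empty. On it $\mathcal P$ has rank at most one.

**Lemma 3.2.** For $\tau>0$ and $0<\eta\le1$,
$$\mathbb P(s_1\le\tau,\ s_2\le\eta)\le K\mu^a\tau\eta.$$

*Proof.* Since $s_1\le s_2$, we may assume $\tau\le\eta$. Let
$$O=\{(\beta,p):|\beta|\le K_0,\ 1\le|p|\le2,\ |\Upsilon p|\le3\tau\}.$$
We first show that $\mathrm{vol}(O)\le K\mu^a\tau^r$. This is trivial if $3\tau$ exceeds half the right side of (3.1).

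Otherwise (3.1) shows that, on $O$, all $r$ singular values of the differential of $(\beta,p)\mapsto\Upsilon p$ are at least $c\mu^{-a}$. By Cauchy–Binet, some $r\times r$ Jacobian minor has modulus at least $c\mu^{-ar}$. Split $O$ according to this minor and freeze the other coordinates. The resulting map has degree at most three, so by Bézout's theorem each value has at most $3^r$ non-degenerate preimages. The area formula and Fubini's theorem give the volume bound.

Now suppose $s_1\le\tau$ and $s_2\le\eta$ at $\beta$. The fibre of $O$ over $\beta$ contains every $p=\sum t_jp^j$ with
$$1\le t_1\le\tfrac32,\qquad |t_2|\le\frac{\tau}{2\eta},\qquad |t_j|\le\frac{c\tau}{\mu}\quad(j\ge3).$$
Its volume is therefore at least $c\tau^{r-1}/(\eta\mu^{r-2})$. Divide the two bounds and use that $\varrho$ is bounded. ∎

Let $\mathcal N(X)$ be the sum of the moduli of all minors of $X$, including the empty minor $1$. Then $\mathcal N(X)\ge1+|X|$. Expanding determinants gives
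$$\mathcal N(X+X')\le\mathcal N(X)\mathcal N(X'),\qquad \mathcal N(XX')\le\mathcal N(X)\mathcal N(X').\tag{3.3}$$

**Lemma 3.3.** For $\frac12\le s<1$,
$$\mathbb E\,\mathcal N(\mathcal R)^s\le K_s\,\mu^{-1/4}\mathcal N(Z)^s.$$

*Proof.* Since $\mathcal R$ is a Schur complement, each minor of $\mathcal R$ times $\mathcal D$ is a minor of $\mathbb H$. By (2.1) and (3.3), $\mathcal N(\mathcal R)\le K\mathcal N(Z)/|\mathcal D|$. It remains to prove
$$\int_{\mathcal B}|\mathcal D|^{-s}d\beta\le K_s\mu^{-1/4}$$
for a centred cube $\mathcal B$. After a linear change of $\beta$, we may take $R=I$ and $S=I$. Write $\Upsilon=I+W$.

On a fixed bounded interval, $\int|\alpha_0+\alpha_1t|^{-s}dt\le K_s\max(|\alpha_0|,|\alpha_1|)^{-s}$. By induction on the number of variables, a polynomial $f$ that is affine in each variable satisfies, on a fixed box,
$$\int|f|^{-s}\le K_s\,(\text{largest modulus of a coefficient of }f)^{-s}.\tag{3.4}$$

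Multiply the $j$th column $\beta^j$ of $\beta$ by $\sqrt{\lambda_j}$, where $\lambda\in[1,2]^r$. This turns $\mathcal D$ into $\sum_J(\prod_{j\in J}\lambda_j)\det W_J$, a sum over principal minors. The scaling enlarges $\mathcal B$ and has bounded Jacobian. Averaging over $\lambda$ and using (3.4),
$$\int_{\mathcal B}|\mathcal D|^{-s}\le K_s\int_{\mathcal B}w^{-s},\qquad w:=\max_J|\det W_J|\ge1.$$
The last integral is bounded, because $w\ge1$. We show that it is also at most $K|Z^1|^{-1/4}$ when $|Z^1|\ge1$.

If $m\ge2$, then $|W_{12}W_{21}|\le2w^2$, so $w^{-s}\le K|W_{12}W_{21}|^{-1/4}$. Here $W_{12}=\beta^{1\top}Z^1\beta^2$ and $W_{21}=\beta^{2\top}Z^1\beta^1$. Cauchy–Schwarz and (3.4) bound the integral by $K|Z^1|^{-1/2}$.

If $n=1$, then $Z^1$ is symmetric, and $w^{-s}\le|\beta^{1\top}Z^1\beta^1|^{-1/4}$. Integrate first along an eigenvector whose eigenvalue has largest modulus. Since $\int|t^2+\alpha|^{-1/4}dt$ over a bounded interval is bounded uniformly in $\alpha$, we obtain $K|Z^1|^{-1/4}$.

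The same argument applies to $Z^2$. Together these bounds give $K\mu^{-1/4}$. ∎

This is the only use of Assumption 2.3(b). The next lemma is a quantitative form of the classical computation at a simple pole.

**Lemma 3.4.** Let $\Lambda\ge1$ bound the $C^2$ norms of real functions $f$ and $\mathcal D$ on $|\beta|\le K_0+1$. Let $\varphi$ be real and supported in $|\beta|\le K_0$, with supremum norm and Lipschitz constant at most $\Lambda$. Suppose $|\mathcal D|+|\nabla\mathcal D|\ge1/\Lambda$ on $\operatorname{supp}\varphi$. Then for $0<\varepsilon\le1$,
$$\frac1\varepsilon\int(e^{i\varepsilon f/\mathcal D}-1)\varphi
=i\,\mathrm{p.v.}\!\int\frac{f\varphi}{\mathcal D}-\pi\int_{\mathcal D=0}\frac{|f|\varphi}{|\nabla\mathcal D|}\,d\sigma+O(\Lambda^a\sqrt\varepsilon).$$
Here $\mathrm{p.v.}\int=\lim_{\tau\downarrow0}\int_{|\mathcal D|>\tau}$ and $\sigma$ is surface measure.

*Proof.* Use a Lipschitz partition of unity on cubes of side $c\Lambda^{-2}$. This costs only a power of $\Lambda$. On each cube meeting $\operatorname{supp}\varphi$, either $|\mathcal D|\ge c/\Lambda$ throughout, or $|\partial_j\mathcal D|\ge c/\Lambda$ throughout for some $j$. In the first case, apply Taylor's formula to the exponential.

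In the second case, use $t=\mathcal D$ as the variable on each segment parallel to the $j$th axis. The integral on a segment becomes
$$\varepsilon^{-1}\int(e^{i\varepsilon\tilde f(t)/t}-1)\tilde\varphi(t)\,dt,\qquad \tilde\varphi=\varphi/|\partial_j\mathcal D|.$$
Extend $\tilde\varphi$ by zero and $\tilde f$ by constants. Their supremum norms and Lipschitz constants are $O(\Lambda^a)$.

On $|t|>\sqrt\varepsilon$, Taylor's formula gives $i\int\tilde f\tilde\varphi/t$ with error $O(\Lambda^a\sqrt\varepsilon)$. This integral differs from the principal value by the same order.

On $|t|\le\sqrt\varepsilon$, replacing $\tilde f$ and $\tilde\varphi$ by their values at $0$ changes the integrand by $O(\Lambda^a)$. The sine part then vanishes by oddness. The cosine part is
$$\frac{\tilde\varphi(0)}{\varepsilon}\int_{|t|\le\sqrt\varepsilon}\Big(\cos\frac{\varepsilon\tilde f(0)}t-1\Big)dt=-\pi|\tilde f(0)|\tilde\varphi(0)+O(\Lambda^a\sqrt\varepsilon).$$
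Integrating over the segments proves the formula. ∎

Write $\Phi(Z,\theta)=\mathbb E\,e^{i\langle\theta,\mathcal R(\beta,Z)\rangle}$ and $\chi_\eta=\min\{1,(2s_2/\eta-1)_+\}$.

**Theorem 3.5.** Under Assumptions 2.1–2.3, the function
$$\Psi(Z,\theta)=i\lim_{\eta\downarrow0}\mathrm{p.v.}\!\int\langle\theta,\mathcal R\rangle\chi_\eta\varrho\,d\beta-\pi\int_{\Sigma(Z)}\frac{|\langle\theta,\mathcal P\rangle|}{|\nabla\mathcal D|}\varrho\,d\sigma\tag{3.5}$$
is well defined and continuous in $Z$. There are $\kappa>0$ and $s_0\in[\frac12,1)$ such that, for all $Z\in\mathcal Z$ and all $\theta$,
$$|\Phi(Z,\theta)-1-\Psi(Z,\theta)|\le K\mu^a|\theta|^{1+\kappa},\tag{3.6}$$
$$|\Phi(Z,\theta)-1|\le K|\theta|\,\mathcal N(Z)^{s_0}.\tag{3.7}$$

*Proof.* Let $|\theta|=1$ and $I_\varepsilon=(\Phi(Z,\varepsilon\theta)-1)/\varepsilon$. By (3.2), Lemma 3.4 applies to $f=\langle\theta,\mathcal P\rangle$ and $\varphi=\chi_\eta\varrho$, with $\Lambda=K(\mu/\eta)^a$. Call its main term $J_\eta$.

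The remaining weight $(1-\chi_\eta)\varrho$ is carried by $\{s_2\le\eta\}$, where $|\mathcal R|\le K\mu^2/s_1$. For $\varepsilon\le1$, Lemma 3.2 bounds its contribution to $I_\varepsilon$ by
$$K\mu^2\,\mathbb E\big[\min(s_1^{-1},\varepsilon^{-1});\,s_2\le\eta\big]\le K\mu^a\eta\int_0^{1/\varepsilon}\min(1,t^{-1})\,dt.$$
Thus, for an exponent $a\ge1$ that we now fix,
$$|I_\varepsilon-J_\eta|\le K\mu^a\big(\eta^{-a}\sqrt\varepsilon+\eta\log(e/\varepsilon)\big).$$

Take $\eta=\varepsilon^{1/(4a)}$ and $\kappa=1/(8a)$. Then $|I_{\varepsilon'}-J_\eta|\le K\mu^a\varepsilon^\kappa$ for all $\varepsilon'\in[\varepsilon/2,\varepsilon]$. Summing over dyadic scales shows that $I_\varepsilon$ has a limit $\Psi$, that $J_\eta\to\Psi$, and that
$$|I_\varepsilon-\Psi|\le K\mu^a\varepsilon^\kappa.\tag{3.8}$$
Monotone convergence in the surface integral gives (3.5). Since $|I_\varepsilon|\le2$ for $\varepsilon\ge1$, (3.8) extends to all $\varepsilon>0$, which is (3.6). Each $I_\varepsilon$ is continuous in $Z$, by (2.2) and dominated convergence. By (3.8), so is $\Psi$.

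Finally put $\varepsilon_0=\mu^{-a/\kappa}$, and choose $s_0\in[\frac12,1)$ with $(1-s_0)a/\kappa\le1/4$. For $\varepsilon\ge\varepsilon_0$, Lemma 3.3 gives
$$|I_\varepsilon|\le2\varepsilon_0^{s_0-1}\mathbb E|\mathcal R|^{s_0}\le K\mathcal N(Z)^{s_0}.$$
For $\varepsilon<\varepsilon_0$, (3.8) gives $|I_\varepsilon-I_{\varepsilon_0}|\le K$. This proves (3.7). ∎

The exponent $s_0<1$ is what permits iteration. The matrices $Z$ produced by the tree need not have a first moment.

## 4. Sampled Equilibria and the Riccati Equation for Cauchy Laws

A *Cauchy law* on a Euclidean space has characteristic function $\exp(i\langle\theta,Z^\circ\rangle-\gamma(\theta))$, where $\gamma$ is a seminorm. It is a point mass when $\gamma=0$.

Otherwise it has a continuous, everywhere positive density on $Z^\circ+(\ker\gamma)^\perp$. Indeed, Fourier inversion gives a real-analytic density there, which is positive almost everywhere. The law is also the convolution of two laws with such densities.

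### 4.1 The Limit Theorem

**Lemma 4.1.** Let $X_1,\dots,X_b$ be independent copies of a random matrix $X$, and let $\frac12\le s<s'<1$. Suppose that
$$|\mathbb Ee^{i\langle\theta,X\rangle}-1|\le K_1|\theta|\ \text{ for all }\theta,\qquad \mathbb E\,\mathcal N(X)^{s'}\le K_1.$$
Then $\mathbb E\,\mathcal N(b^{-1}\sum_jX_j)^s$ is bounded in terms of $K_1$, $s$, $s'$ and the matrix size only.

*Proof.* The truncation inequality for characteristic functions gives $\mathbb P(|X|>t)\le K/t$. Hence $\mathbb E[|X|^j;|X|\le b]\le Kb^{j-1}$ for $j=2,3$. For each entry $X^e$,
$$|\mathbb E[X^e;|X|\le b]|\le b|\mathbb E\sin(X^e/b)|+b\,\mathbb P(|X|>b)+b^{-2}\mathbb E[|X|^3;|X|\le b]\le K.$$
Split the average as $S'+S''$, where $S'$ contains the terms with $|X_j|\le b$.

Since $e^t\le1+t+t^2$ on $[-1,1]$, each entry of $S'$ satisfies $\mathbb E\exp(\pm(S')^e)\le(1+K/b)^b$. So all moments of $\mathcal N(S')$ are bounded.

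For $S''$, use $\mathcal N(X/b)\le1+K|X|/b+b^{-2}\mathcal N(X)$. It gives
$$\mathbb E\,\mathcal N(X1_{|X|>b}/b)^{s'}\le1+Kb^{-s'}\mathbb E[|X|^{s'};|X|>b]+K_1b^{-2s'}\le1+K/b.$$
By (3.3) and independence, $\mathbb E\,\mathcal N(S'')^{s'}\le e^K$. Apply (3.3) and Hölder's inequality to $S'+S''$. ∎

Let $\Psi_{k,h}$ denote (3.5) at stage $k$ and history $h$.

**Theorem 4.2.** Let Assumptions 2.1–2.3 hold.

**(i)** There are Cauchy laws $\nu_k(h)$ on $\mathcal Z$, with characteristic functions $e^{\psi_k(h,\theta)}$, determined by
$$\begin{aligned}
\psi_{N-1}(h,\theta)&=i\int\langle\theta,\mathcal M_\omega G(h\omega)\rangle\,\mathsf P_{N-1}(h,d\omega),\\
\psi_k(h,\theta)&=\iint\Psi_{k+1,h\omega}(Z,\mathcal M_\omega^*\theta)\,\nu_{k+1}(h\omega,dZ)\,\mathsf P_k(h,d\omega).
\end{aligned}\tag{4.1}$$
For every $k$ and $h$, $\hat Z_k(h)$ converges in law to $\nu_k(h)$ as $\mathbf b\to\infty$.

**(ii)** For almost every $\beta_0$ and every $\xi$, the sampled equilibrium along a uniformly chosen branch converges in law, jointly with the noise and coefficients on that branch. The limit is
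$$\pi_k=\Pi_k(\beta_k,Z_k)x_k,\qquad x_{k+1}=\mathcal E_{\omega_k}(\mathbf A_kx_k+\beta_k\pi_k),\qquad x_0=\xi.$$
Given the noise and coefficients, the $Z_k$ are independent with laws $\nu_k(h_k)$.

*Proof.* (i) We use backward induction, and prove at the same time that
$$\sup_{h,\mathbf b}\mathbb E\,\mathcal N(\hat Z_k(h))^s<\infty\quad(0<s<1),\qquad |\psi_k(h,\theta)|\le K|\theta|.\tag{4.2}$$
The matrix $\hat Z_k(h)$ is an average of $b_k$ independent copies of $X=\mathcal M_\omega\hat T_{k+1}$. Since $T$ has $n$ columns, Cauchy–Binet gives
$$\mathcal N(\mathcal M_\omega T)\le K(1+\omega^2)^n\mathcal N(T).\tag{4.3}$$
For $k=N-1$, $\hat T_N$ is bounded. Lemma 4.1 and the law of large numbers give all the claims.

Let $k<N-1$. Given $\omega$, the input matrix of a child is independent of $\hat Z_{k+1}(h\omega)$. Therefore
$$\mathbb Ee^{i\langle\theta,X\rangle}-1=\int\mathbb E\big[\Phi_{k+1,h\omega}(\hat Z_{k+1}(h\omega),\mathcal M_\omega^*\theta)-1\big]\,\mathsf P_k(h,d\omega).\tag{4.4}$$
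By (3.7) and the induction hypothesis, its modulus is at most $K|\theta|$. By Lemma 3.3, (4.3) and the induction hypothesis, $\mathbb E\,\mathcal N(X)^{s'}\le K_{s'}$ for every $s'\in[\frac12,1)$. Lemma 4.1 now gives the first part of (4.2).

Replace $\theta$ by $\theta/b_k$ in (4.4) and multiply by $b_k$. For fixed $\omega$, (3.6) shows that
$$b_k\big(\Phi_{k+1,h\omega}(Z,\mathcal M_\omega^*\theta/b_k)-1\big)\longrightarrow\Psi_{k+1,h\omega}(Z,\mathcal M_\omega^*\theta)$$
locally uniformly in $Z$. The limit is continuous in $Z$.

By (3.7), these functions are bounded by $K|\theta|(1+\omega^2)\mathcal N(Z)^{s_0}$. This bound is uniformly integrable under the laws of $\hat Z_{k+1}(h\omega)$, by (4.2) with some $s>s_0$. So the inner expectations converge, and dominated convergence in $\omega$ gives
$$b_k\big(\mathbb Ee^{i\langle\theta,X\rangle/b_k}-1\big)\longrightarrow\psi_k(h,\theta).$$
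Hence $|\psi_k|\le K|\theta|$ and $\mathbb Ee^{i\langle\theta,\hat Z_k(h)\rangle}\to e^{\psi_k(h,\theta)}$. By (3.5), $\operatorname{Im}\psi_k$ is linear and $-\operatorname{Re}\psi_k$ is a seminorm. Lévy's continuity theorem completes the induction. The laws $\nu_k(h)$ are Borel in $h$, being limits of Borel kernels.

(ii) By exchangeability, we may follow the first child at every level. Condition on the noise and coefficients along this branch. Then
$$\hat Z_k=(1-b_k^{-1})\check Z_k+b_k^{-1}\mathcal M_{\omega_k}\hat T_{k+1},$$
where $\check Z_k$ is the average over the other $b_k-1$ children. The $\check Z_k$ are conditionally independent, and by (i) they converge in law to $\nu_k(h_k)$.

By (2.2) and Fubini's theorem, for almost every $\beta_0$ and almost every conditioning, $\mathcal D(\beta_k,\cdot)\neq0$ holds $\nu_k(h_k)$-almost everywhere. Now argue backward in $k$. If $\hat T_{k+1}$ is tight, then $\hat Z_k-\check Z_k\to0$ in probability. The continuous mapping theorem then shows that $\hat T_k$ converges in law, so it too is tight.

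Thus $(\hat Z_k)_k$ converges to the product law. The states and controls converge by the same mapping theorem. Integrating over the conditioning finishes the proof. ∎

The same domination gives another form of (4.1) for $k<N-1$:
$$\psi_k(h,\theta)=\lim_{\varepsilon\downarrow0}\frac{\mathbb Ee^{i\varepsilon\langle\theta,X\rangle}-1}{\varepsilon},\qquad X=\mathcal M_\omega\mathcal R_{k+1}(\beta,Z).\tag{4.5}$$
Here $\omega\sim\mathsf P_k(h,\cdot)$. Given $\omega$, the input matrix $\beta$ and $Z\sim\nu_{k+1}(h\omega)$ are independent. If $X$ is integrable, the limit equals $i\langle\theta,\mathbb EX\rangle$.

### 4.2 Consistency and Persistence of Sampling Noise

**Theorem 4.3.** Let Assumptions 2.1–2.3 hold.

**(i)** Equation (2.3) has an integrable solution if and only if every $\nu_k(h_k)$ is almost surely a point mass. In that case the atoms are the matrices $Z_k$ of (2.3). For almost every $\beta_0$, the sampled equilibrium along a uniformly chosen branch then converges in probability to the play of the Riccati feedback on that branch.

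**(ii)** Suppose (2.3) has no integrable solution and every $A_k+\omega_kD_k$ is almost surely invertible. Then $\nu_0$ is not a point mass. For almost every $\beta_0$ and every $\xi$ outside a hyperplane, the limit $\pi_0$ of the first move has an atomless law, and $\mathbb E|\pi_0|=\infty$.

*Proof.* (i) If (2.3) has an integrable solution, (4.5) and backward induction give $\nu_k(h_k)=\delta_{Z_k}$ almost surely. The conditional limits in the proof of Theorem 4.2(ii) are then constants, which gives convergence in probability.

Conversely, suppose all the laws are point masses. Their atoms are uniformly bounded by (4.2). Let $X$ be as in (4.5), and let $X'$ be an entry of $X/(1+\omega^2)$.

We have $\operatorname{Re}\Psi\le0$ and $\operatorname{Re}\psi_k=0$. So for each coordinate direction $\theta$, the real part of the integrand in (4.1) vanishes almost surely. Then (3.6) gives
$$\mathbb E[1-\cos tX'\mid h,\omega]\le\min(2,K|t|^{1+\kappa}).$$
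The identity $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos tx)t^{-2}dt$ now yields $\mathbb E[|X|\mid h,\omega]\le K(1+\omega^2)$. So $X$ is integrable, and by (4.5) the atoms solve (2.3).

(ii) *Step 1: a line of rank one in the support.* Take $k$ and $h$ such that $\nu_k(h)$ is not a point mass and $A_k+\omega D_k$ is invertible for $\mathsf P_k(h,\cdot)$-almost every $\omega$. Let $Z^\circ$ and $\gamma\ne0$ be the centre and seminorm of $\nu_k(h)$.

By (3.5) and (4.1), $\gamma(\theta)$ is an iterated integral of $|\langle\theta,\mathcal M_\omega\mathcal P\rangle|$, where $\mathcal P$ has rank at most one. Testing with a basis of $\ker\gamma$ shows that almost all these matrices $\mathcal M_\omega\mathcal P$ lie in $(\ker\gamma)^\perp$. They do not vanish almost everywhere, since $\gamma\ne0$.

So the support of $\nu_k(h)$ contains a line $Z^\circ+tJ$, where
$$J=yw^\top\ne0,\qquad y=(y^1;y^2)=(\mathcal E_\omega^\top y_0^1;\mathcal E_\omega^\top y_0^2),\qquad w=\mathcal E_\omega^\top w_0,$$
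and $\mathcal E_\omega\mathbf A_k=A_k+\omega D_k$ is invertible.

*Step 2: the Riccati map has a pole on this line.* Split $Uy=(y';y'')$ and $V^\top w=(w';w'')$ according to the blocks of $\mathbb H$. At stage $k$ and at the point $(\beta,Z)$, define
$$g=w''^\top\Upsilon^{-1}y'',\qquad \tilde y=y'-\mathcal L\Upsilon^{-1}y'',\qquad \tilde w=w'+\Pi^\top w''.$$
The Sherman–Morrison formula gives $\mathcal D(Z+tJ)=(1+tg)\mathcal D(Z)$ and
$$\mathcal R(Z+tJ)=\mathcal R(Z)+\frac{t\,\tilde y\tilde w^\top}{1+tg},\qquad
\Pi(Z+tJ)=\Pi(Z)-\frac{t\,\Upsilon^{-1}y''\tilde w^\top}{1+tg}.\tag{4.6}$$

Take $Z=Z^\circ$. Then $g$, $\tilde y$ and $\tilde w$ are rational in $\beta$. At $\beta=0$,
$$\tilde y=(\mathbf A^\top y^1;\mathbf A^\top y^2)\ne0,\qquad \tilde w=\mathbf A^\top w\ne0,$$
by the invertibility in Step 1. Near $\beta=0$,
$$g=w^\top\mathbf BR^{-1}\mathbf B^\top y^1+w^\top\mathbf CS^{-1}\mathbf C^\top y^2+O(|\beta|^4),$$
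and the quadratic part is not identically zero. Hence $\mathcal D$, $g$, $\tilde y$ and $\tilde w$ are all non-zero for almost every $\beta$.

*Step 3: propagation to the previous stage.* Let $k\ge1$. Choose such a $\beta^*$ with $\varrho(\beta^*)>0$, and put $Z^*=Z^\circ-J/g$.

The matrix $\Upsilon(\beta^*,Z^*)$ is a singular rank-one perturbation of an invertible matrix, so $\beta^*\in\Sigma(Z^*)$. By (4.6),
$$\mathcal P(\beta^*,Z^*)=-g^{-1}\mathcal D(\beta^*,Z^\circ)\,\tilde y\tilde w^\top\ne0.$$
By (3.5), $\operatorname{Re}\Psi_{k,h}(Z^*,\theta)<0$ for some $\theta$. Since $\Psi$ is continuous in $Z$ and $Z^*$ lies in the support of $\nu_k(h)$,
$$\int\operatorname{Re}\Psi_{k,h}(Z,\theta)\,\nu_k(h,dZ)<0.$$

Each $\mathcal M_\omega^*$ is onto. Sum the real part of (4.1) at level $k-1$ over a basis of directions $\theta$. It follows that if $\nu_k(h_k)$ is not a point mass with positive probability, the same holds for $\nu_{k-1}(h_{k-1})$. By (i) this happens at some level, so it happens at level $0$.

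*Step 4: the first move.* Apply Steps 1 and 2 at $k=0$. Take $\beta_0$ outside the exceptional null sets, and take $\xi$ with $\tilde w^\top\xi\ne0$.

The quantities $\mathcal D$, $g$ and $\tilde w^\top\xi$ stay non-zero for $Z$ near $Z^\circ$, and $g\ne0$ implies $y''\ne0$. By (4.6), $\Pi_0(\beta_0,\cdot)\xi$ has a simple pole on each line through such a $Z$ in the direction $J$. The density of $\nu_0$ on its affine support is positive and continuous, so Tonelli's theorem gives $\mathbb E|\pi_0|=\infty$.

Finally, the level sets of a non-constant rational map are null. So the law of $\pi_0$ has no atoms. ∎

In case (ii), two independently sampled large trees give first moves whose difference does not tend to zero in probability. The following examples show that this case occurs.

**Example 4.4 (non-proportional terminal weights).** Take Model II with $n,m,l\ge2$ and $A_k=I$. Let $G_N,H_N$ be deterministic, positive definite and not proportional. At the last stage let $L=0$, $M=0$, $R=I$ and $S=I$.

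Choose $x$ with $G_Nx$ and $H_Nx$ linearly independent, and then a vector $e$ with
$$e^\top G_Nx=(x-e)^\top H_Nx=-1.$$
Let $\beta^*$ consist of $B=(e,0,\dots,0)$ and $C=(x-e,0,\dots,0)$. Let $p$ have entry $1$ at the first input of each player and $0$ elsewhere.

At $(\beta^*,G)$ we have $\beta^*p=x$ and $\Upsilon p=0$. The matrix $\Upsilon$ is the identity outside a $2\times2$ block with positive diagonal, so its rank is $r-1$. Also $\mathcal Lp=Gx\ne0$. Since $\Upsilon=I+\Gamma\beta^*$, a non-zero left null vector $q$ satisfies $q^\top\Gamma\ne0$. Hence $\mathcal P\ne0$.

If $\bar\beta_{N-1}$ is constant and the density of $\beta_{N-1}$ is positive at $\beta^*$, then $\nu_{N-2}$ is not a point mass. Theorem 4.3(ii) therefore applies for every $N\ge2$, whatever admissible values the remaining coefficients take.

**Example 4.5 (a complex Riccati equation).** Take Model II with $n=m=l=1$ and
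$$A=R=S=M=P=G_N=1,\qquad Q=L=H_N=0.$$
For $k\ge1$, let $B_k$ and $C_k$ be independent, with fixed Lipschitz densities compactly supported in $(0,\infty)$ and $(1,\infty)$ respectively. Put $\alpha=\mathbb EC_k-1$. Direct substitution gives
$$\mathcal R(\beta,(z;0))=\Big(\frac{(1-C)z}{1+B^2z};\,0\Big).$$

Encode a real Cauchy law by a complex number $z$, with centre $\operatorname{Re}z$ and scale $|\operatorname{Im}z|$. Real Möbius maps act on these laws through their action on $z$ [16]. Then $\nu_k$ has second component zero, and its first component has parameter $z_k$, where
$$z_{N-1}=1,\qquad z_{k-1}=-\alpha\,\mathbb E\,\frac{z_k}{1+B^2z_k}.$$
A real $z_k$ is read as the boundary value $z_k+i0$.

For non-real $z_k$, the recursion follows from (4.5), because the imaginary part of $(1-C)z_k/(1+B^2z_k)$ has constant sign. For real $z_k$, it follows from (3.5) and the Sokhotski–Plemelj formula.

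The number $z_{N-2}$ is negative. Choose $\alpha$ so that the density of $B^2$ is positive at $-1/z_{N-2}$. Then $z_k$ is non-real for all $k\le N-3$. For $N\ge3$, the sampled first move $\hat u_0$ converges in law to the Cauchy law with parameter
$$\frac{B_0(C_0-1)z_0}{1+B_0^2z_0}\,\xi.$$

## 5. Conclusion

Under Assumptions 2.1–2.3, the Riccati equation of [1] extends through its singularities to the recursion (4.1) for Cauchy laws. Principal values replace conditional expectations, and the residues along $\det\Upsilon=0$ supply the scale. For almost every initial input matrix, this recursion gives the limit of the equilibria of sampled trees.

We have not decided whether the unsampled game has an equilibrium when (2.3) has no integrable solution. Our proof also leaves three cases open:

1. a player with a single input when $n\ge2$, where the gain $\mu^{-1/4}$ in Lemma 3.3 can fail for antisymmetric $Z^i$;
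2. games with inhomogeneous terms;
3. input matrices without a smoothing perturbation.

## Appendix. Block Form of the Riccati Map

Suppressing the stage and history,
$$H^0=\begin{pmatrix}Q&L^\top&0\\P&0&M^\top\\L&R&0\\M&0&S\end{pmatrix},\qquad
U=\begin{pmatrix}\mathbf A^\top&0\\0&\mathbf A^\top\\\mathbf B^\top&0\\0&\mathbf C^\top\end{pmatrix},\qquad
V=(\mathbf A,\mathbf B,\mathbf C).$$
In (2.1) the rows are split as $2n+r$ and the columns as $n+r$. The blocks $\Delta,\mathcal L,\Gamma,\Upsilon$ correspond to $\Delta,\mathscr L^\top,\Gamma,\Upsilon$ in [1, Appendix B].
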